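# Tight Lower Bounds for Stackelberg-Pareto Synthesis: Monotone Circuits, Memory and Nondeterministic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg-Pareto game, Player 0 commits to a strategy and Player 1, who has $t$ objectives, answers with a play whose payoff is Pareto-optimal. Bruyère, Fievet, Raskin and Tamines decide whether Player 0 can win against all such answers through a zero-sum game of size double exponential in $t$. They also show that exponential memory and nondeterministic exponential time suffice. We determine, with no complexity assumption, how far these bounds can be lowered. Let $w=\binom{t-1}{\lfloor (t-1)/2\rfloor}$. For each of their nine types of objectives, monotone circuits that decide the problem from the moves available to Player 0 need $(3-\varepsilon)^w$ gates, already on trees with $2^{\varepsilon w}$ vertices. On trees, their zero-sum game is such a circuit. The base 3 is optimal for reachability, safety, Büchi and co-Büchi objectives. For reachability objectives, we also show that the worst-case memory of a solution is $(1+o(1))\,2^t\sqrt{t/(8\pi)}$, and that the optimal nondeterministic time is $2^t$ up to polynomial factors.

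## 1 Introduction

Reactive synthesis usually treats the environment as an adversary. Bruyère, Raskin and Tamines [8] instead give it several objectives of its own. The system (Player 0) publishes a strategy, and only has to satisfy its objective on the plays that are Pareto-optimal for the environment (Player 1). Deciding whether such a strategy exists is the *Stackelberg-Pareto Synthesis problem* (SPS problem).

The extended version of that work, with Fievet [6], covers nine types of $\omega$-regular objectives. Its fixed-parameter algorithm solves a zero-sum *Challenger-Prover game* whose size is double exponential in the number $t$ of objectives of Player 1. Its NEXPTIME algorithm guesses a strategy with exponential memory. The hardness results of [6] do not say which functions of $t$ are needed in these constructions. We answer this question in terms of
$$w=\binom{t-1}{\lfloor (t-1)/2\rfloor}\sim\frac{2^t}{\sqrt{2\pi t}}.$$

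*Contributions.* Our results are unconditional and are summarized in Table 1.

First, we observe that giving Player 0 more moves never destroys a solution, so each game defines a monotone Boolean function of his moves. For all nine types of objectives, this function can require monotone circuits of size $(3-\varepsilon)^w$ on a tree arena with only $2^{\varepsilon w}$ vertices (Theorem 4.1). Hence every monotone method of cost $f(t)\,|V|^{O(1)}$ has $f(t)\ge(3-o(1))^w$, whatever the degree of the polynomial. We prove a matching upper bound for reachability, safety, Büchi and co-Büchi objectives. The Challenger-Prover game has at least $9^{(1-o(1))w}$ vertices. For these four types, monotone methods can thus reach the square root of this number, and no less.

Second, for reachability objectives, the worst-case memory of a solution is $(1+o(1))\,tw/2$ (Theorem 5.1). This exceeds by a factor $\Theta(\sqrt t)$ the $2^{t+1}$ states that suffice in a zero-sum game for any Boolean combination of the same objectives.

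Third, the SPS problem for reachability objectives is solvable in nondeterministic time $2^t|\mathcal G|^{O(1)}$, and the factor $2^t$ cannot be replaced by $2^t/t^{\omega(1)}$ (Theorem 6.1).

**Table 1.** Dependence on $t$. Rows 1 and 3 omit factors polynomial in the size of the game.

| Resource | Objectives | Lower bound | Upper bound |
|---|---|---|---|
| Monotone circuit size | reachability, safety, Büchi, co-Büchi | $(3-\varepsilon)^w$ | $(3+\varepsilon)^w$ |
| Memory | reachability | $(t/2-O(\log t))\,w$ | $(t/2+O(\sqrt t))\,w$ |
| Nondeterministic time | reachability | not $2^t/t^{\omega(1)}$ | $2^t$ |

*Related Work.* The model has been extended to verification [9] and to quantitative reachability [5, 7]. We know of no earlier matching bounds for the resources in Table 1. The closest memory result is the tight bound $2^t-1$ for generalized reachability games [15].

Double exponential lower bounds have usually been derived from the Exponential Time Hypothesis. Recent preprints report that this hypothesis and the Set Cover Conjecture are false (see [11, 21]), which makes unconditional bounds more valuable.

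Our circuit lower bound uses Razborov's approximation method [24, 1], with robust sunflowers [25] obtained from spread families [2]. Linear obstructions serve as negative inputs in [17, 10]. What gives the exact base here is that our approximators record linear combinations of the choices of Player 0, over a field of large characteristic. Our upper bounds refine the witnesses and punishing strategies of [6]. Other borrowed tools are credited where they are used.

*Structure.* Section 2 gives the definitions, and Section 3 studies the sets of payoffs that certify a solution. Sections 4, 5 and 6 treat monotone circuits, memory and nondeterministic time. Section 7 concludes.

## 2 Preliminaries and Stackelberg-Pareto Synthesis Problem

We write $[n]=\{1,\dots,n\}$ and assume $t\ge2$.

*Arenas and Strategies.* An arena is a finite directed graph $(V,E)$ without dead ends, with an initial vertex $v_0$ and a partition $V=V_0\cup V_1$ between the players. Plays are infinite paths from $v_0$, and histories are their finite prefixes. A *leaf* is a vertex whose only successor is itself, and in our constructions leaves belong to Player 1. A *tree arena* is a tree with such leaves.

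A strategy of Player 0 chooses a successor after each history ending in $V_0$. It has *memory* $M$ if there is a deterministic automaton over $V$ with $M$ states such that the move after $hv$ depends only on $v$ and on the state reached on $h$.

*SP Games.* An SP game $\mathcal G$ is an arena with objectives $\Omega_0,\dots,\Omega_t$, and $|\mathcal G|=|V|+t$. The objectives all have the same type: reachability, safety, Büchi, co-Büchi, Boolean Büchi, parity, Muller, Streett or Rabin. A reachability objective $\Omega_i$ asks to visit a target set $T_i$.

For the last seven types, membership in the objectives depends only on which of $m$ given sets of vertices are visited infinitely often [6, Section 3.1]. For Büchi and co-Büchi objectives $m=t+1$. We also put $m=t+1$ for reachability and safety.

*Solutions.* A play $\rho$ is *won* if $\rho\in\Omega_0$ and *lost* otherwise. Its *payoff* is $\mathsf{pay}(\rho)=\{i\in[t]:\rho\in\Omega_i\}$. A strategy $\sigma_0$ is a *solution* if, among the plays consistent with it, all those whose payoff is maximal for inclusion are won. The SPS problem asks whether a solution exists.

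**Example 2.1 (requests and grants).** Let $k=\lfloor(t-1)/2\rfloor$ and let $\mathcal A$ be the family of the $w$ subsets of $[t-1]$ of size $k$. For $a\in\mathcal A$, a *request* for $a$ is a lost play with payoff $a$, and a *grant* for $a$ is a won play with payoff $a\cup\{t\}$. Suppose that all plays are requests or grants. Then a strategy is a solution if and only if every set requested by a consistent play is granted by a consistent play.

On a tree arena, each of the nine types can express "the play ends in a given set of leaves". We may therefore declare leaves to be requests or grants as we like.

**Definition 2.2.** Let $E_0$ be the set of edges leaving $V_0$. For $x\in\{0,1\}^{E_0}$, an *$x$-strategy* is a strategy of Player 0 whose consistent plays use no edge $e$ with $x_e=0$. Let $\mathsf{SPS}_{\mathcal G}(x)=1$ if and only if some $x$-strategy is a solution. The *monotone complexity* $\mathsf{mon}(\mathcal G)$ is the least number of binary AND and OR gates in a circuit that computes $\mathsf{SPS}_{\mathcal G}$ from the variables $x_e$ and the constants.

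On a tree arena, the Challenger-Prover game of [6] is such a circuit, with at most two gates per edge. Vertices of Prover are disjunctions and those of Challenger are conjunctions. A move simulating $e\in E_0$ is conjoined with $x_e$, and positions at leaves are constants. That game has a vertex for each antichain of payoffs and each subset of it, hence at least $3^{\binom{t}{\lfloor t/2\rfloor}}=9^{(1-o(1))w}$ vertices.

## 3 Useful Properties about the Payoffs

This section shows that a solution is certified by a special kind of antichain. We then bound the size and the number of these antichains.

### 3.1 Irredundant Sets

A subset $P$ of a finite poset $C$ is *irredundant in $C$* if each $p\in P$ has a *private element*: an element of $C$ strictly below $p$ and strictly below no other member of $P$. Such a set is an antichain. By default, $C$ is the lattice $2^{[t]}$ of payoffs.

Let $P^<$ be the set of payoffs strictly contained in some member of $P$. Let $\Phi_P$ be the set of plays that are won or have their payoff in $P^<$.

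**Lemma 3.1.** *For a strategy $\sigma_0$, the following are equivalent.*

1. *It is a solution.*
2. *The payoff of each lost consistent play is strictly contained in that of a won consistent play.*
3. *For some irredundant $P$, all consistent plays are in $\Phi_P$ and each $p\in P$ is the payoff of a consistent play.*

*Proof.* Under (1), a lost play has a payoff strictly below a maximal one, which gives (2). Under (2), let $Q$ be the set of payoffs of won consistent plays. A minimal $P\subseteq Q$ with $P^<=Q^<$ is irredundant and satisfies (3). Under (3), no lost consistent play has a maximal payoff. ∎

The next lemma is essentially the bound on unrelated two-element chains of [18].

**Lemma 3.2.** *If $P$ is irredundant, then $\sum_{p\in P}\binom{t-1}{|p|-1}^{-1}\le1$. In particular $|P|\le w$.*

*Proof.* Bollobás' inequality [4] states that $\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1$ for finite sets such that $A_i\cap B_j=\emptyset$ exactly when $i=j$.

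A private element of $p$ stays private when enlarged to a proper subset of $p$. So $p$ has a private element $A_p$ of size $|p|-1$. Let $p'\in P\setminus\{p\}$. Then $A_p$ is not strictly contained in $p'$, and $A_p\neq p'$ because $P$ is an antichain. The inequality thus applies with $B_p=[t]\setminus p$. ∎

### 3.2 Counting Irredundant Sets

Let $Z(C)=\sum_P2^{|P|}$, where $P$ ranges over the irredundant subsets of $C$. The following proof adapts the way Ilinca and Kahn [20], after Sapozhenko, count maximal antichains.

**Proposition 3.3.** $Z(2^{[t]})\le3^{(1+o(1))w}$.

*Proof.* Let $y$ be maximal in $C$ and ${\downarrow}y=\{z:z\le y\}$. If $y\notin P$, then $P$ is irredundant in $C\setminus\{y\}$. If $y\in P$, then the other members of $P$ and their private elements lie outside ${\downarrow}y$. Hence
$$Z(C)\le Z(C\setminus\{y\})+2Z(C\setminus{\downarrow}y).\tag{1}$$

We first show by induction that $Z(C)\le3^{|C|/2}$ for every finite poset. If some maximal element has at least two elements strictly below it, (1) gives $Z(C)\le5\cdot3^{(|C|-3)/2}\le3^{|C|/2}$. Otherwise each component of $C$ is a minimal element with $j\ge0$ incomparable elements above it. It contributes a factor $1+2j\le3^{(j+1)/2}$.

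Now let $b=\lceil t^{3/4}\rceil$. Starting from $2^{[t]}$, apply (1) as long as some maximal element has at least $b$ elements strictly below it. A branch of this recursion has at most $2^t$ steps, and at most $2^t/b$ of them take the second term. If $c$ is the largest size of a final poset, then
$$Z(2^{[t]})\le\sum_{j\le2^t/b}\binom{2^t}{j}2^j\cdot3^{c/2}\le(2eb)^{2^t/b}\,3^{c/2}=2^{o(w)}3^{c/2}.$$

It remains to show that $c\le(2+o(1))w$. A final poset $C$ is convex in $2^{[t]}$, since only maximal elements and down-sets were removed. Each of its elements has fewer than $b$ elements of $C$ below it.

Take a uniformly random maximal chain of $2^{[t]}$. For $y\in C$ with $|y|\ge t/3$, consider the event that $y$ is on the chain and its predecessor is not in $C$. These events are disjoint by convexity. Each has probability at least $(1-3b/t)/(2w)$, because $\binom t{|y|}\le2w$. So there are at most $(2+o(1))w$ such $y$. Finally, only $2^{0.92t}=o(w)$ sets at most have size below $t/3$. ∎

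## 4 Monotone Complexity

This section proves our main result. Sections 4.1 to 4.4 establish the lower bound, and Section 4.5 the upper bound.

**Theorem 4.1.** *Let $0<\varepsilon<1$.*

1. *For each of the nine types and all large $t$, some SP game on a binary tree arena with at most $2^{\varepsilon w}$ vertices has $\mathsf{mon}(\mathcal G)\ge(3-\varepsilon)^w$.*
2. *There is a constant $C$, depending only on $\varepsilon$, such that every SP game has $\mathsf{mon}(\mathcal G)\le C(3+\varepsilon)^w(m!\,|V|)^C$. The factor $m!$ can be omitted for reachability, safety, Büchi and co-Büchi objectives.*

### 4.1 Arena of the Lower Bound

*Intuition.* Player 0 has to grant a set $D\subseteq\mathcal A$ in $K$ pieces, and the pieces available to him depend on all of $D$. Halfway through, an element of $\mathcal A$ is outside $D$, already granted, or still to be granted. We show that a monotone circuit has to tell these three cases apart.

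*Arena.* Fix a constant $K\ge18$ and let $n$ be the largest multiple of $3K$ with $n\le w$. Identify $[n]$ with a subfamily of $\mathcal A$ and cut it into blocks $B_1,\dots,B_K$ of equal size. Let $s=2n/(3K)$. The game is played on a tree as follows.

1. Player 1 chooses $i\in[K]$.
2. Player 0 chooses $S\subseteq[n]$ of size $s$.
3. Player 1 either ends the play with a grant for some $u\in S$, or chooses $j\in[K]$.
4. Player 0 chooses $R\subseteq B_j$ of size $s$, along an edge whose variable we call $x_{i,j,S,R}$.
5. Player 1 ends the play with a request for some $u\in R$.

To make the tree binary, we replace each choice by a sequence of binary choices of the same player and put $x_{i,j,S,R}$ on the last edge. The number of vertices is $O(K^2n\binom ns^2)$, where $\binom ns\le(3eK/2)^{2n/(3K)}$.

Let $f$ be obtained from $\mathsf{SPS}_{\mathcal G}$ by setting all other variables to 1. It suffices to prove the lower bound for $f$.

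*Packings.* For a colouring $\chi:[n]\to\{0,\dots,K\}$, put $S_i=\chi^{-1}(i)$ and $R_j=\{u\in B_j:\chi(u)\ne0\}$ for $i,j\in[K]$. We call $\chi$ a *packing* if all these sets have size $s$. The input $x^\chi$ sets to 1 exactly the $K^2$ variables $x_{i,j,S_i,R_j}$.

**Lemma 4.2.** *We have $f(x)=1$ if and only if $x\ge x^\chi$ for some packing $\chi$.*

*Proof.* A strategy amounts to a choice of sets $S_i$ and $R_{ij}$. By Example 2.1, it is a solution if and only if all $R_{ij}$ lie in $D=\bigcup_iS_i$. Now $|D|\le Ks$, while $\bigcup_jR_{ij}$ has size $Ks$ for each $i$. So the condition holds exactly when the $S_i$ are disjoint and $R_{ij}=D\cap B_j$ for all $i,j$. ∎

### 4.2 Tests and Terms

*Constants.* Let $\gamma=K^{-3}$ and $N=(2K^2+1)n$. Choose $\alpha>0$, depending only on $K$, such that
$$\sum_{i\le\alpha n}\binom Ni(K+1)^{2i}\le2^{\gamma n/2}.\tag{2}$$
This is possible because the sum is at most $(e(2K^2+1)(K+1)^2/\alpha)^{\alpha n}$. Then choose a prime $q$ with $(q-1)^{\alpha/2}\ge4(K+1)$, and put $\eta=q^{-K^2}$. Until the end of Section 4.4, $n$ is large and $O(\cdot)$ hides constants depending on $K$ and $q$.

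*Linear Encoding.* For a packing $\chi$ and a matrix $\mu\in\mathbb F_q^{K\times K}$, let $A_\chi(\mu)\in\mathbb F_q^N$ be the concatenation of the following $2K^2+1$ vectors of $\mathbb F_q^n$:

- (a) $(\mu_{ij}-\mu_{i1})\mathbf 1_{S_i}$ for all $i,j\in[K]$;
- (b) $(\mu_{ij}-\mu_{1j})\mathbf 1_{R_j}$ for all $i,j\in[K]$;
- (c) $\sum_i\mu_{i1}\mathbf 1_{S_i}-\sum_j\mu_{1j}\mathbf 1_{R_j}$.

The map $A_\chi$ is linear in $\mu$, and we use three further properties.

- For the matrix unit $E_{ij}$, the vector $A_\chi(E_{ij})$ is an expression $a_{ij}(S_i,R_j)$ in $S_i$ and $R_j$ only.
- For the all-ones matrix $J$, we have $A_\chi(J)=0$.
- For fixed $\mu$, each coordinate of $A_\chi(\mu)$ depends on the colour of a single element. It thus takes at most $K+1$ values as $\chi$ varies.

*Tests.* A *test* is a pair $(\ell,c)$ with $\ell\in\mathbb F_q^N$, $c\in\mathbb F_q^{K\times K}$ and $\sum_{i,j}c_{ij}=1$. Random tests are uniform. The input $x^{\ell,c}$ sets $x_{i,j,S,R}$ to 1 if and only if $\langle\ell,a_{ij}(S,R)\rangle=c_{ij}$.

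*Terms.* A *term* on a subspace $\Lambda$ of $\mathbb F_q^{K\times K}$ is a pair $(\Lambda,\varphi)$, where $\varphi$ is the restriction to $\Lambda$ of some $A_\chi$. Terms are evaluated on packings and on tests:

- a packing $\chi$ *satisfies* the term if $A_\chi$ agrees with $\varphi$ on $\Lambda$;
- a test $(\ell,c)$ *satisfies* it if $\langle\ell,\varphi(\mu)\rangle=\langle c,\mu\rangle$ for all $\mu\in\Lambda$.

There are $O(1)$ subspaces, hence $O((K+1)^n)$ terms. The *support* of $\Lambda$ is the set of rows that are nonzero in some $\mu\in\Lambda$. We call $\Lambda$, and the terms on it, *light* if its support has fewer than $K/2$ rows.

**Lemma 4.3.** *Every test has $f(x^{\ell,c})=0$. A random test satisfies any given light term with probability at least $\eta$.*

*Proof.* If $x^{\ell,c}\ge x^\chi$, then $1=\sum_{i,j}c_{ij}=\langle\ell,A_\chi(J)\rangle=0$, a contradiction. A light subspace $\Lambda$ does not contain $J$. So the restriction of $\langle c,\cdot\rangle$ to $\Lambda$ is a uniform linear form independent of $\ell$, and the probability is $q^{-\dim\Lambda}$. ∎

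The next lemma is the source of the base 3.

**Lemma 4.4.** *Let $\Lambda_1,\Lambda_2$ be light and suppose that $\Lambda=\Lambda_1+\Lambda_2$ is not. Then each term $(\Lambda,\varphi)$ is satisfied by at most a fraction $(n+1)^{2K}3^{-n}$ of the packings.*

*Proof.* Colour the elements independently, using colour 0 with probability $1/3$ and each other colour with probability $2/(3K)$. All packings are equally likely. In a packing, the number of zeros in each block takes a most likely value, and so does the vector of nonzero colour counts given the zeros. The colouring is therefore a packing with probability at least $(n+1)^{-2K}$. It suffices to place the packings that satisfy the term in an event of probability at most $3^{-n}$.

Call a row or a column *flat* if it is constant in each $\mu\in\Lambda$. The support of $\Lambda$ is the union of those of $\Lambda_1$ and $\Lambda_2$, so it misses some row.

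Suppose first that some column is flat. It meets a zero row, so it is zero in each $\mu\in\Lambda$. Then every flat row is zero as well, and no row $i$ of the support is flat. By (a), $\varphi$ determines $S_i$ for these rows. This fixes the nonzero colours of at least $sK/2=n/3$ elements. The probability of this event is at most $(2/(3K))^{n/3}\le3^{-n}$.

Suppose now that no column is flat. By (b), $\varphi$ determines all $R_j$, and hence the set of elements of colour 0. Let $u$ be any other element. For each $\mu\in\Lambda$, (c) then determines $\mu_{\chi(u),1}$, and (a) determines the rest of row $\chi(u)$ of $\mu$.

Call two rows equivalent if they coincide in each $\mu\in\Lambda$. We have shown that $\varphi$ determines the class of $\chi(u)$. One class is the complement of the support of $\Lambda$, and every other class lies inside the support of $\Lambda_1$ or that of $\Lambda_2$. So all classes have at most $K/2$ rows. Each of the $n$ elements is therefore confined to a set of colours of probability at most $1/3$. ∎

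### 4.3 Shrinking Large Families of Terms

We show that a large family of terms can be simplified while affecting very few tests. The error must be far below $3^{-n}$, which is why $q$ is large. Write $\mathrm e(z)=\exp(2\pi\mathrm iz/q)$ for $z\in\mathbb F_q$.

**Lemma 4.5.** *Let $X$ be uniform on a finite multiset of vectors of $\mathbb F_q^N$. Suppose that each coordinate of $X$ takes at most $K+1$ values and that no vector has probability above $2^{-\gamma n}$. Then, for uniform $\ell$,*
$$\Pr_\ell\big[\,|\mathbb E_X\,\mathrm e(\langle\ell,X\rangle)|\ge\eta\,\big]=O\big((4(K+1))^{-n}\big).$$

*Proof.* We start with a form of Natarajan's lemma [23]. A *pattern* is a set of coordinates together with two distinct values for each of them. A set $F$ of vectors *shatters* it if every combination of these values occurs in $F$. We claim that $F$ shatters at least $|F|$ patterns.

Use induction on the number of coordinates, the case of none being trivial, and split $F$ according to the last coordinate. A pattern on the other coordinates that is shattered by $j\ge1$ parts gives $1+\binom j2\ge j$ patterns shattered by $F$. This proves the claim.

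Let $d=\lceil\alpha n\rceil$. A *cube* is a set of $2^d$ vectors that shatters a pattern with $d$ coordinates. By the claim and (2), any set of more than $2^{\gamma n/2}$ values of $X$ contains a cube. Remove cubes from the multiset for as long as possible. What remains has probability at most $2^{-\gamma n/2}\le\eta/2$.

Hence $\mathbb E_X\,\mathrm e(\langle\ell,X\rangle)$ is within $\eta/2$ of $g(\ell)=\sum_Q\lambda_Qg_Q(\ell)$. Here $Q$ ranges over the removed cubes, the weights $\lambda_Q\ge0$ have sum at most 1, and $g_Q(\ell)$ is the average of $\mathrm e(\langle\ell,y\rangle)$ over $y\in Q$.

Let $r=q-1$. By orthogonality of characters, $\mathbb E_\ell|g_Q(\ell)|^{2r}$ is the probability that $y_1+\dots+y_r=y'_1+\dots+y'_r$ for independent uniform elements of $Q$. The $d$ pattern coordinates of such an element are independent fair choices between two values. Since $r<q$, the two sums agree on one of these coordinates only if they use each value equally often. Thus
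$$\mathbb E_\ell|g_Q(\ell)|^{2r}\le\Big(\binom{2r}r4^{-r}\Big)^d\le r^{-d/2}\le(4(K+1))^{-n}.$$
By convexity the same bound holds for $g$. Markov's inequality gives $\Pr[|g|\ge\eta/2]\le(2/\eta)^{2r}(4(K+1))^{-n}$. ∎

Put $\kappa=2^{\gamma n}$.

**Lemma 4.6.** *Let $\mathcal F$ be a set of more than $\kappa^{\dim\Lambda}$ terms on $\Lambda$. Then some term of $\mathcal F$ has a restriction $\theta$ to a proper subspace such that a random test satisfies $\theta$ but no term of $\mathcal F$ with probability $O((4(K+1))^{-n})$.*

*Proof.* Consider the terms $\theta=(\Lambda_0,\varphi_0)$ with $\Lambda_0\subseteq\Lambda$ whose set $\mathcal F_0$ of extensions in $\mathcal F$ has size at least $\kappa^{-\dim\Lambda_0}|\mathcal F|$. The term on the zero subspace is one of them. Choose one with $\dim\Lambda_0$ maximal. As $|\mathcal F_0|>1$, we have $\Lambda_0\neq\Lambda$.

Let $\varphi$ be uniform in $\mathcal F_0$ and let $\mu\in\Lambda\setminus\Lambda_0$. By maximality, $\varphi(\mu)$ takes each value with probability below $1/\kappa$. So Lemma 4.5 applies to $X=\varphi(\mu)$.

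Write $\Lambda=\Lambda_0\oplus\Lambda'$. If a test satisfies $\theta$, the fraction of the terms of $\mathcal F_0$ that it satisfies is
$$\frac1{|\Lambda'|}\sum_{\mu\in\Lambda'}\mathrm e(-\langle c,\mu\rangle)\;\mathbb E_\varphi\,\mathrm e(\langle\ell,\varphi(\mu)\rangle).$$
The summand for $\mu=0$ is 1. If the sum vanishes, then some $\mu\ne0$ has $|\mathbb E_\varphi\,\mathrm e(\langle\ell,\varphi(\mu)\rangle)|\ge1/|\Lambda'|\ge\eta$. We conclude by Lemma 4.5 and a union bound over the $O(1)$ matrices $\mu$. ∎

### 4.4 Approximating a Circuit

A set of light terms is *reduced* if it has at most $\kappa^{\dim\Lambda}$ terms on each $\Lambda$. It then has $O(\kappa^{K^2})$ terms.

To reduce a set, we repeat the following *step*. Apply Lemma 4.6 to a subspace with too many terms, add the resulting term $\theta$, and delete all proper extensions of $\theta$. A test is *spoiled* by the step if it satisfies $\theta$ but no term present before the step.

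Added terms are restrictions of present terms. So they are light, and no proper extension of $\theta$ ever reappears. Each $\theta$ is therefore used at most once, and a reduction has $O((K+1)^n)$ steps. It spoils a fraction $O(4^{-n})$ of the tests. A packing that satisfies some term before the reduction still does so afterwards.

*Proof of Theorem 4.1(1).* Take a monotone circuit for $f$ with $M$ gates. We may assume $M\le3^n$. We attach a reduced set $\mathcal T_g$ to each node $g$.

- The constant 0 gets no term, and the constant 1 gets the term on the zero subspace.
- The variable $x_{i,j,S,R}$ gets the term $E_{ij}\mapsto a_{ij}(S,R)$ on the line spanned by $E_{ij}$, provided some packing has $S_i=S$ and $R_j=R$. Otherwise it gets no term.
- A gate $g_1\vee g_2$ gets a reduction of $\mathcal T_{g_1}\cup\mathcal T_{g_2}$.
- For a gate $g_1\wedge g_2$, consider all pairs of terms $(\Lambda_1,\varphi_1)\in\mathcal T_{g_1}$ and $(\Lambda_2,\varphi_2)\in\mathcal T_{g_2}$ satisfied by a common packing. Form their common extension to $\Lambda_1+\Lambda_2$, and *discard* it if it is not light. The gate gets a reduction of the remaining extensions.

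By linearity, a packing or a test satisfies a common extension exactly when it satisfies both terms. Induction along the circuit gives two facts for every node $g$.

- (i) If a packing $\chi$ satisfies no discarded term and $g(x^\chi)=1$, then $\chi$ satisfies a term of $\mathcal T_g$.
- (ii) If a test $(\ell,c)$ is never spoiled and satisfies a term of $\mathcal T_g$, then $g(x^{\ell,c})=1$.

The fraction of spoiled tests is $O(M4^{-n})<\eta$. By (ii) and Lemma 4.3, the output node has no term. By (i), every packing then satisfies a discarded term. Each gate discards $O(\kappa^{2K^2})=O(2^{2n/K})$ terms, so Lemma 4.4 yields
$$M=\Omega\big(3^n\,2^{-2n/K}\,(n+1)^{-2K}\big).$$

Recall that $n>w-3K$. If $K$ is large in terms of $\varepsilon$ and $t$ is large, then $M\ge(3-\varepsilon)^w$ and the arena has at most $2^{\varepsilon w}$ vertices. ∎

### 4.5 A Matching Upper Bound

**Lemma 4.7.** *Consider a zero-sum game on $n$ vertices whose objective depends only on which of $m$ sets are visited infinitely often. The winning region of Player 0, as a function of the edges he may use, is computed by a monotone circuit of size $(2\,m!\,n)^{O(1)}$.*

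*Proof.* The product with a set appearance record [6, Section 3.2] is an equivalent parity game with $n'=(m+1)!\,n$ vertices and $d=O(m)$ priorities.

By [12], there is a deterministic safety automaton over priorities, with $n'^{O(1)}2^{O(d)}$ states, that has two properties. It accepts only sequences satisfying the parity condition. It accepts all infinite paths of any graph on at most $n'$ vertices whose cycles are all winning. By memoryless determinacy, the product with this automaton is an equivalent safety game.

Neither automaton depends on the available edges. Unrolling the fixed-point computation for the safety game gives the circuit. ∎

With Theorem 4.1(1), this lemma also limits reductions to zero-sum games that have cycles. Suppose that such a game has an objective on $t^{O(1)}$ sets, and that it computes $\mathsf{SPS}_{\mathcal G}$ with the variables $x_e$ guarding moves of the protagonist. Then it needs $2^{\Omega(w)}$ vertices in the worst case.

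*Proof of Theorem 4.1(2).* For reachability and safety, we record in the vertices which target sets, or which unsafe sets, have been visited. This gives Büchi objectives, so we may assume prefix independence. As in [6, Appendix A], we also make the choices of Player 1 binary. The arena now has $n\le2^{O(t)}|V|^2$ vertices.

Fix an irredundant $P$. For $Y\subseteq P$, let $r(v,Y)$ mean that Player 0 has an $x$-strategy from $v$ whose consistent plays all lie in $\Phi_P$ and realize every payoff in $Y$. By Lemma 3.1, $\mathsf{SPS}_{\mathcal G}$ is the disjunction of $r(v_0,P)$ over all irredundant $P$.

*Recurrence.* Let $W$ be the winning region for $\Phi_P$. A path is *safe* if it stays in $W$ and uses no edge $e$ with $x_e=0$. Let $\mathrm{split}(v,u_1,u_2)$ mean that a safe path leads from $v$ to a vertex of Player 1 with distinct successors $u_1,u_2$. Then:

- $r(v,\emptyset)$ holds if and only if $v\in W$.
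- $r(v,\{p\})$ holds if and only if some infinite safe path from $v$ is won and has payoff $p$.
- For $|Y|\ge2$, $r(v,Y)$ holds if and only if $\mathrm{split}(v,u_1,u_2)\wedge r(u_1,Y_1)\wedge r(u_2,Y_2)$ holds for some $u_1,u_2$ and some partition of $Y$ into nonempty sets $Y_1,Y_2$.

For necessity, pick one consistent play for each payoff in $Y$. These plays are safe, and they are won because $P\cap P^<=\emptyset$. If there are several, their longest common prefix ends in $V_1$. For sufficiency, Player 0 follows the safe path, and then the strategies given at $u_1$ and $u_2$. If Player 1 leaves the path, the play is still in $W$ and Player 0 enforces $\Phi_P$.

Lemma 4.7 gives monotone circuits for $W$. Applied with all vertices owned by Player 0, it also gives circuits for $r(v,\{p\})$. The predicate $\mathrm{split}$ is a transitive closure.

*Evaluation.* This is the Dreyfus-Wagner recurrence for Steiner trees [13]. In the spirit of [16], we avoid enumerating all partitions by cutting the tree into small pieces. Fix $\delta>0$ and call $Y$ *small* if $|Y|\le\lceil\delta w\rceil$. We use the recurrence directly only for small sets.

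Let $h=\lceil1/\delta\rceil$ and let $\vec v$ be a sequence of at most $h$ vertices. Let $F(\vec v,Y)$ mean that $Y$ has a partition into nonempty sets $Y_i$ with $r(v_i,Y_i)$ for all $i$. For the empty sequence this means $Y=\emptyset$. Otherwise $F(\vec v,Y)$ holds if and only if one of the following does:

- $r(v_i,Y')\wedge F(\vec v\,',Y\setminus Y')$ for some $i$ and some small nonempty $Y'\subseteq Y$, where $\vec v\,'$ omits $v_i$;
- $\vec v$ has length below $h$, and $\mathrm{split}(v_i,u_1,u_2)\wedge F(\vec v\,',Y)$ for some $i,u_1,u_2$, where $\vec v\,'$ replaces $v_i$ by $u_1,u_2$.

Both conditions are sufficient. Conversely, if no $Y_i$ is small, then $\vec v$ has length below $1/\delta$ by Lemma 3.2, and the second condition applies. The recursion is well founded, since each call shrinks $Y$, or keeps $Y$ and lengthens $\vec v$. For nonempty $P$ we have $r(v_0,P)=F((v_0),P)$.

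*Size.* The circuit for $P$ has at most $2^{|P|}\,2^{O(\delta\log(1/\delta))w}(2\,m!\,n)^{O(h)}$ gates, up to a factor polynomial in $w$. We sum over $P$ using Proposition 3.3 and take $\delta$ small. Factors $2^{O(t\log t)}$, including $m!$ when $m=t+1$, are absorbed in $(3+\varepsilon)^w$. ∎

## 5 Memory for Reachability Objectives

Let $\mathsf{Mem}(t)$ be the least $M$ such that every solvable reachability SP game with $t$ objectives for Player 1 has a solution with memory $M$. This section determines it asymptotically, through Propositions 5.2 and 5.3.

**Theorem 5.1.** *We have $(t/2-O(\log t))\,w\le\mathsf{Mem}(t)\le(t/2+4)\,w+2^{t+1}$. Hence $\mathsf{Mem}(t)\sim2^t\sqrt{t/(8\pi)}$.*

The *label* of a vertex is $\lambda(v)=\{i\in\{0,\dots,t\}:v\in T_i\}$. The label of a history is the union of the labels of its vertices, and its payoff is its label without 0.

### 5.1 Lower Bound

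*Intuition.* We force almost $w$ plays to pass through one vertex about $t/2$ times each, collecting one target per visit. The difficulty is to stop Player 0 from collecting all targets in a single play. An extra objective for this purpose would halve $w$, so we give up a small part of $\mathcal A$ instead.

*Arena.* Let $t$ be large, $L=\lceil\log_2t\rceil$ and $\mathcal A'=\{a\in\mathcal A:[L]\not\subseteq a\}$. Since $k\le(t-1)/2$, we have $|\mathcal A'|\ge(1-2^{-L})w\ge(1-1/t)w$. For each $a\in\mathcal A'$, fix $s_a\subseteq a\setminus[L]$ of size $k-L$. Unspecified labels below are empty.

- From $v_0$, Player 1 moves to a request leaf for some $a\in\mathcal A'$, to a grant leaf for some $a\in\mathcal A\setminus\mathcal A'$, or to an entry $e_a$ with $a\in\mathcal A'$. Each entry leads to the *hub*.
- From the hub, Player 0 moves to a *petal* $j\in[t-1]\setminus[L]$ or to an exit $y_a$ with $a\in\mathcal A'$. Petal $j$ has label $\{j\}$ and leads back to the hub.
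- From $y_a$, Player 1 moves to a *good* leaf labelled $\{0,t\}\cup(a\setminus s_a)$ or to a *bad* leaf labelled $[L]\cup s_a$.

**Proposition 5.2.** *This game has a solution, and every solution needs memory at least $|\mathcal A'|(k-L+1)$.*

*Proof.* After $e_a$, let Player 0 visit the petals in $s_a$ and then $y_a$. The good leaf grants $a$. The bad leaf requests $[L]\cup s_a\in\mathcal A\setminus\mathcal A'$, which is granted from $v_0$. So this strategy is a solution.

Now take any solution, and a consistent history that reaches $y_a$ after visiting a set $S$ of petals. The bad leaf gives a lost play with payoff $S\cup s_a\cup[L]$. By Lemma 3.1, this payoff is contained in that of a won play. No play ending in a good leaf has a payoff containing $[L]$, so the won play is a grant from $v_0$. Therefore $|S\cup s_a\cup[L]|\le k$, which forces $S\subseteq s_a$.

Consequently, the good leaf of $y_a$ only yields payoffs contained in $a\cup\{t\}$. For $a\in\mathcal A'$, the request for $a$ must then be dominated by a play that reaches $y_a$ with $S=s_a$. This play visits the hub at least $k-L+1$ times.

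Player 1 has no choice between the hub and an exit. So the memory state at a visit of the hub determines the exit and the number of remaining visits. The last $k-L+1$ visits of these $|\mathcal A'|$ plays thus all have different states. ∎

### 5.2 Upper Bound

We refine the regions of [6, Section 5.2] and count them with Lemma 3.2.

**Proposition 5.3.** *A solvable reachability SP game has a solution with memory at most $(t/2+4)w+2^{t+1}$, whose state determines the label of the history read.*

*Proof.* Take a solution $\sigma_0$, a set $P$ as in Lemma 3.1(3), and a consistent play $\rho_p$ with payoff $p$ for each $p\in P$. On the arena extended with the label of the history, $\Phi_P$ is a Büchi objective. So one memoryless strategy $\tau$ wins from its whole winning region $W$. Every history consistent with $\sigma_0$ ends in $W$. If $P=\emptyset$, then $\tau$ is the required solution, so assume $P\neq\emptyset$.

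*Regions.* A possibly empty history $h$ is *guiding* if, for some $p$, it is a prefix of $\rho_p$ with payoff different from $p$. There are finitely many guiding histories. Let $X(h)$ be the set of $p$ such that $h$ is a prefix of $\rho_p$. Let $\beta(h)=0$ if these plays all continue with the same vertex after $h$, and $\beta(h)=1$ otherwise. The *region* of $h$ is $(X(h),\lambda(h),\beta(h))$.

*Strategy.* The states are the regions of guiding histories and the subsets of $\{0,\dots,t\}$. The initial state is the region of the empty history. Suppose that the state is a region and that the vertex $v$ is read.

- If some guiding history $g=h'v$ has $h'$ in this region, take the longest such $g$. Move to the region of $g$, and play $\sigma_0(g)$ if $v\in V_0$.
- Otherwise, keep only the current label from now on and follow $\tau$.

*Correctness.* The state always stores the true label. When the state before reading $v$ is a region, it is the region of some $g$ such that $gv$ is consistent with $\sigma_0$. So any switch to $\tau$ happens in $W$. A play with no switch has the label of a guiding history, so its payoff is in $P^<$. Hence all consistent plays are in $\Phi_P$.

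It remains to find, for each $p\in P$, a consistent play whose payoff contains $p$. We maintain that the state is the region of a guiding history $h$, and that $hv$ is a prefix of $\rho_p$ for the current vertex $v$. If $hv$ is not guiding, the payoff $p$ has been reached.

Otherwise the strategy selects some $g=h'v$ at least as long as $hv$. We check that $g$ is a prefix of $\rho_p$.

- If $\beta(h)=1$, then $h'=h$, since both are the longest common prefix of the plays indexed by $X(h)$.
- If $\beta(h)=0$, then all plays indexed by $X(h')\ni p$ continue with $v$ after $h'$.

Let the next vertex be the one that follows $g$ on $\rho_p$. The invariant holds again with a longer history, so the process ends. Thus no lost consistent play has a maximal payoff.

*Counting.* The sets $X(h)$ form a laminar family, so there are fewer than $2|P|$ of them. Fewer than $|P|$ regions have $\beta=1$. The shortest guiding history with a given pair $(X,\lambda)$ either is the shortest with this $X$, or ends with a vertex that enlarges the label. The latter happens at most $|p|$ times along the guiding prefixes of $\rho_p$. So there are at most $3|P|+\sum_{p\in P}|p|$ regions.

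By Lemma 3.2 and the identity $j\binom{t-1}j=(t-1)\binom{t-2}{j-1}$,
$$\sum_{p\in P}|p|\le\max_j\,(j+1)\binom{t-1}j\le(t/2+1)\,w.$$
Adding the $2^{t+1}$ labels gives the bound. ∎

## 6 Nondeterministic Time for Reachability Objectives

This section sharpens the NEXPTIME-completeness proved in [6]. Time is measured on random-access machines.

**Theorem 6.1.** *The SPS problem for reachability objectives is solvable in nondeterministic time $2^t|\mathcal G|^{O(1)}$. It is not solvable in nondeterministic time $(2^t/t^{\omega(1)})\,|\mathcal G|^{O(1)}$.*

### 6.1 Reduction with Few Objectives

A map $\{0,1\}^r\to\{0,1\}^r$ is a *projection* if each output bit is a constant, an input bit or a negated input bit. We use the following consequence of the PCP of Ben-Sasson and Viola.

**Theorem 6.2 ([3]).** *Let $\mathcal L\in\mathsf{NTIME}(2^n)$. From a word $y$ of length $n$, one can compute in polynomial time an integer $r\le n+O(\log n)$, projections $Q_1,\dots,Q_s$ and a 3CNF formula $\psi$ with the following property. We have $y\in\mathcal L$ if and only if some $\pi:\{0,1\}^r\to\{0,1\}$ satisfies $\psi(\pi(Q_1z),\dots,\pi(Q_sz))$ for all $z\in\{0,1\}^r$.*

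**Proposition 6.3.** *Every $\mathcal L\in\mathsf{NTIME}(2^n)$ reduces in polynomial time to the SPS problem for reachability objectives, with $n\le t\le n+O(\log n)$.*

*Proof.* We may assume $r\ge n$ by adding unused positions.

*Local clauses.* Each projection is a composition $e_d\circ\dots\circ e_1$ of $O(r)$ maps, each of which reads and changes at most two positions. Indeed, we first swap each used input bit into one output position that depends on it. We then fill the other positions with copies or constants, and finally negate where needed.

For each projection, introduce unknown functions $\pi_0,\dots,\pi_{d-1}$, put $\pi_d=\pi$, and require $\pi_{j-1}(z)=\pi_j(e_jz)$ for all $z$ and $j$. Then $\pi_0$ is $\pi$ composed with the projection, and we use $\pi_0(z)$ in $\psi$.

We obtain polynomially many unknown functions $\pi_c$ and polynomially many clauses, each required for all $z$. Literals have the form $\pi_c(ez)=b$. In each clause, the maps $e$ read and change only a common set $I$ of at most two positions.

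*Payoffs.* Let $|z|$ be the number of ones in $z$. Write the triples $(c,b,j)$ with $0\le j\le r$ on $l=O(\log n)$ bits, and let $t=r+2l+1$. Using one objective for each value of each bit, encode a triple as a set $\mathrm{tag}(c,b,j)\subseteq\{r+1,\dots,r+2l\}$ of size $l$. The sets
$$a(c,z,b)=\{i:z_i=1\}\cup\mathrm{tag}(c,b,|z|)$$
are pairwise incomparable, since an inclusion forces equal tags and hence equal numbers of ones.

*Arena.* Player 1 first chooses one of two parts.

- In the first part he chooses $c$ and then the bits of $z$ in order, visiting $T_i$ exactly when $z_i=1$. Player 0 then chooses $b$, and the play ends in a leaf labelled $\{0,t\}\cup\mathrm{tag}(c,b,|z|)$. This play is won and has payoff $a(c,z,b)\cup\{t\}$.
- In the second part he chooses a clause and the bits of $z$ on $I$, without visiting targets. He then chooses the other bits as in the first part. Player 0 chooses a literal $\pi_c(ez)=b$ of the clause, and the play ends in a leaf labelled $\{i\in I:(ez)_i=1\}\cup\mathrm{tag}(c,b,|ez|)$. This play is lost and has payoff $a(c,ez,b)$.

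A vertex stores only the initial choices, the current position and bit, and the number of ones so far. So the arena has polynomial size.

In the first part there is exactly one history for each pair $(c,z)$, so a strategy there is a choice of the functions $\pi_c$. As in Example 2.1, it is a solution if and only if every literal chosen in the second part is true. Hence a solution exists if and only if $y\in\mathcal L$. ∎

### 6.2 Optimal Running Time

*Proof of Theorem 6.1.* For the upper bound, guess a strategy as in Proposition 5.3, with a label for each state, and check that the labels are initialized and updated correctly. Its product with the arena has size $2^t|\mathcal G|^{O(1)}$. The labels of the consistent plays are those of the reachable product vertices that lie on cycles, and these are found in linear time. Condition (2) of Lemma 3.1 is then checked in one pass down the lattice of payoffs.

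For the lower bound, the nondeterministic time hierarchy theorem [26, 27] gives a language in $\mathsf{NTIME}(2^n)$ but not in $\mathsf{NTIME}(2^n/n)$. By Proposition 6.3, an algorithm of the excluded speed would decide it in nondeterministic time $2^n/n^{\omega(1)}$. Nondeterministic Turing machines simulate nondeterministic random-access machines with polylogarithmic overhead [19], so this is a contradiction. ∎

## 7 Conclusion

We have shown that monotone methods for the SPS problem, which include the Challenger-Prover game, cannot avoid a double exponential dependence on the number of objectives. For reachability, safety, Büchi and co-Büchi objectives, the optimal dependence has exponent $w$ and base exactly 3. For reachability objectives, we have also found the asymptotic memory of solutions and the optimal nondeterministic time.

Theorem 4.1 does not bound non-monotone algorithms. A double exponential lower bound for all algorithms on our tree instances would separate P from NP. It would be interesting to know whether algebraic methods, such as those used for Steiner trees [22], can lower the base. The asymptotic memory for the other types of objectives also remains open. For prefix-independent types, it should involve the memory of zero-sum Muller games [14].
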